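# On recovering the dynamic function of a two-scale diffusion from two slow trajectories

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05; secondary 62M05, 60J60.

*Key words and phrases.* Fast and slow components, averaging, identifiability, nonparametric estimation, reciprocal characteristics.

**Abstract.** Two slow diffusions with independent noises are driven by one hidden, autonomous, exponentially ergodic fast diffusion. All coefficients are unknown. They are smooth with bounded derivatives, the diffusion matrices are bounded and uniformly elliptic, and the slow drift is bounded. We prove that, if the two trajectories come within a bounded distance of each other infinitely often, their joint law determines the law of the whole hidden field of coefficients, and hence the averaged drift, at every fixed value of the scale parameter $\varepsilon$. One trajectory does not suffice. If the fast process may jump, no finite number suffices. For ergodic systems we obtain consistent estimation without letting $\varepsilon\to0$. For known $\varepsilon$ and any prescribed $\delta,K$, we construct an estimator with error $O(T^{-1/2+\delta}+\varepsilon^K)$ on the event that the pair spends a fixed fraction of the observation time $T$ near the point of interest.

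## 1. Introduction

Let slow processes $X^1,\dots,X^N$ in $\mathbb R^d$ and a fast process $Y$ in $\mathbb R^{d'}$ solve

$$dX^i_t=f(X^i_t,Y_t)\,dt+g(X^i_t,Y_t)\,dw^i_t,\tag{1.1}$$

$$dY_t=\varepsilon^{-1}F(Y_t)\,dt+\varepsilon^{-1/2}G(Y_t)\,dW_t,\tag{1.2}$$

where $0<\varepsilon\le1$ and the Wiener processes are independent. One may think of $N$ objects tracked in the same fluctuating medium. The coefficients are unknown, $Y$ is hidden, and the data are the path of $X=(X^1,\dots,X^N)$ on $[0,T]$.

Put $a=gg^\top$ and let $\pi$ be the invariant law of $Y$. As $\varepsilon\to0$, each $X^i$ approaches the diffusion with coefficients

$$\bar f(x)=\int f(x,y)\,\pi(dy),\qquad \bar a(x)=\int a(x,y)\,\pi(dy),$$

see Freidlin and Wentzell (1984).

Liptser and Spokoiny (2000) posed the problem of estimating the *dynamic function* $\bar f$ nonparametrically, and treated the case $N=d=d'=1$ by local linear smoothing. They need no ergodicity of the slow process, but they need $\varepsilon T$ and $\varepsilon Th^{-2}$ to be small, where $h$ is the bandwidth.

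Local smoothing cannot work without some restriction on $\varepsilon$, because the position of the slow process is correlated with the hidden force. For example, let $f(x,y)=y-x$, let $g=1$, and let $Y$ be the Ornstein–Uhlenbeck process with covariance $e^{-|t|/\varepsilon}$. Then $\bar f(x)=-x$, while a smoother estimates the stationary regression

$$\mathbf E\,[f(X_t,Y_t)\mid X_t=x]=-\frac{1+\varepsilon}{1+3\varepsilon}\,x.$$

Later work on multiscale inference includes Papavasiliou, Pavliotis and Stuart (2009), Gailus and Spiliopoulos (2017), Krumscheid (2018) and Abdulle et al. (2023). It is parametric, and consistency is obtained in limits in which the scale parameter vanishes. In a given system, however, $\varepsilon$ is fixed and only $T$ can be increased. We ask whether the dynamic function can then be learned at all.

The answer depends on the number of trajectories. Under the smoothness, boundedness, ellipticity and mixing conditions of Section 3 we prove the following.

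* One trajectory does not determine $\bar f$, however small $\varepsilon$ is.
* Two trajectories that keep returning within a bounded distance of each other determine the entire law of the random field $(f(x,Y_t),a(x,Y_t))$. No genericity, reversibility or smallness of $\varepsilon$ is required.
* With two trajectories and known $\varepsilon$, the bias can be made smaller than any prescribed power of $\varepsilon$, with a stochastic error of order $T^{-1/2+\delta}$. As in Liptser and Spokoiny (2000), the bound holds on an observable design event and needs no ergodicity of $X$. A polynomial relation $\varepsilon\le T^{-\gamma}$, with any $\gamma>0$, thus gives a nearly parametric rate.

We also show that the last two statements fail for every finite $N$ if the fast process may jump.

The closest result in spirit is that a Brownian stochastic flow is determined by its two-point motion (Baxendale, 1984; see also Le Jan and Raimond, 2004). There the field is Gaussian and white in time, and its covariance is read from the generator of the pair. Here the field is in general non-Gaussian and correlated in time, and the pair is not Markov.

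The proofs use several classical ideas: the Onsager–Machlup functional (Ikeda and Watanabe, 1989), the reciprocal characteristics that determine the bridges of a diffusion (Clark, 1991; Léonard, Rœlly and Zambrini, 2014), and the principle that the force determines the solution of a Burgers equation (Sinai, 1991). The one-trajectory counterexample is an intertwining in the sense of Rogers and Pitman (1981).

Section 2 explains the method. Identification is treated in Section 3 and estimation in Section 4. Section 5 contains the proofs.

## 2. The acceleration field

Write $f_t(x)=f(x,Y_t)$ and $a_t(x)=a(x,Y_t)$, and put

$$u=a^{-1}f,\qquad q=\tfrac12\sum_{k,l}a^{kl}(\partial_ku_l+u_ku_l).\tag{2.1}$$

We first argue informally. Given the coefficients, the drift multiplies the probability of following a curve $\gamma$ by $e^{I(\gamma)}$, where

$$I(\gamma)=\int_0^Tu_t(\gamma_t)\cdot d\gamma_t-\int_0^Tq_t(\gamma_t)\,dt.$$

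For $d=1$ the first variation of $I$ is $-(\partial_tu+\partial_xq)$. When $a=1$, the expression in brackets is the mean acceleration $\partial_tf+f\partial_xf+\frac12\partial_x^2f$. Comparing the probabilities of different curves therefore measures the acceleration field.

One curve probes only one place at each instant. When $Y$ is a diffusion, the acceleration contains white noise. Products of two simultaneous increments then matter, while products of three do not. This is why two trajectories suffice to find the law of the acceleration. The acceleration determines the bridges of the slow process, and bridges to the distant future determine its drift.

For the formal description in any dimension, set

$$U_t(x)=\int_0^1u_t(\theta x)\cdot x\,d\theta,\qquad \Xi_t(x)=U_t(x)-U_0(x)+\int_0^t\big(q_s(x)-q_s(0)\big)\,ds.$$

Let $\Omega_t(x,x')$ be the circulation of $u_t$ around the triangle $0\to x\to x'\to0$. We denote by $\mathcal V_T$ the countable family of values of $(a,\Omega,\Xi)$ at rational points and dyadic times $t\le T$.

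## 3. Identification from two trajectories

We take $g=a^{1/2}$, which does not change any law, and impose the following conditions.

**(A1)** The functions $f,a,F,G$ are infinitely differentiable. Their derivatives of order $k\ge1$ are bounded by $M_k$, and $|f|,|a|,|G|,|F(0)|\le M_0$.

**(A2)** $a\ge I/M_0$ and $GG^\top\ge I/M_0$.

**(A3)** Either $y\cdot F(y)\le M_0-|y|^2/M_0$, or all coefficients are $2\pi$-periodic in each coordinate of $y$. In the second case $Y$ lives on the torus and $|y|$ is read as zero.

**(A4)** The vector $(X_0,Y_0)$ is independent of the Wiener processes, and $\mathbf E\exp(c_0|Y_0|^2)\le2$ for some $c_0>0$.

Thus $X_0$ may depend on $Y_0$ in an unknown way. Let $P_t$ be the semigroup of $L=F\cdot\partial_y+\frac12GG^\top\!:\partial_y^2$. Itô's formula and Harris' theorem (Hairer and Mattingly, 2011) give

$$\sup_t\mathbf Ee^{c|Y_t|^2}+\pi(e^{c|y|^2})\le C,\qquad \|P_t(y,\cdot)-\pi\|_{TV}\le C(1+|y|^2)e^{-ct},\tag{3.1}$$

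where $c,C>0$ depend only on the dimensions and the constants above.

The remaining condition concerns the observed law alone. With $n$ running through the integers, it reads

$$\liminf_{n\to\infty}|X^1_n-X^2_n|<\infty\quad\text{a.s.}\tag{R}$$

**Theorem 3.1.** *Consider two systems (1.1), (1.2) with $N=2$ that satisfy (A1)–(A4). They may differ in their coefficients, their initial laws, $d'$ and $\varepsilon$. Suppose that $(X^1_t,X^2_t)_{t\ge0}$ has the same law in both, and that this law satisfies (R). Then the random field*

$$\big(f(x,Y_t),\,a(x,Y_t)\big)_{x\in\mathbb R^d,\ t\ge0}$$

*has the same law in both. In particular, the two systems have the same $\bar f$ and $\bar a$.*

*Remark 3.1.* Condition (R) holds if $(X^1,X^2,Y)$ has an invariant probability. It also holds if $d=1$ and the coefficients are periodic in $x$, although the slow trajectories may then be transient. Indeed, the system is ergodic when positions are taken modulo the period, and the increments of $X^1_n-X^2_n$ have stationary mean zero by symmetry. Sums of a centred, integrable, ergodic real sequence are recurrent (Atkinson, 1976).

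### 3.1. General environments

The Markov property of $Y$ is not needed for identification. Call a random field $\omega=(f_t(x),a_t(x))$ an *environment* if $f$, $a$, $a^{-1}$ and each of their $x$-derivatives are continuous in $(t,x)$ and bounded by nonrandom constants. Let

$$dX^i_t=f_t(X^i_t)\,dt+a_t^{1/2}(X_t^i)\,dw^i_t,$$

where the independent Wiener processes $w^i$ are independent of $(\omega,X_0)$.

We ask that $u=a^{-1}f$ have vanishing variation of order $N+1$ in time. Precisely, for every ball $B$, integer $T$ and $\lambda>0$,

$$\lim_{n\to\infty}\mathbf E\exp\Big(\lambda\sum_{j=1}^{T2^n}\sup_B\big|u_{j2^{-n}}-u_{(j-1)2^{-n}}\big|^{N+1}\Big)=1.\tag{V}$$

**Theorem 3.2.** *Let $N\ge2$. Suppose that two environments satisfying (V) produce the same law of $(X^1,\dots,X^N)$, and that this law satisfies (R). Then the environments have the same law.*

*Remark 3.2.* Condition (R) cannot be omitted from Theorem 3.2. Take $a=1$, $X_0=0$ and $f_t(x)=\tanh(x-\zeta)$ with random $\zeta$. The density of one path with respect to Wiener measure is $e^{-t/2}(\cosh X_t-\tanh\zeta\,\sinh X_t)$. So $N$ paths reveal only $N$ moments of $\tanh\zeta$.

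### 3.2. Consistent estimation at fixed $\varepsilon$

**Corollary 3.1.** *Let $N=2$. Fix the dimensions, the constants $M_k$, the alternative in (A3), and $\varepsilon_0>0$. There is an estimator $\tilde f_T$ with the following property. For every system that satisfies (A1)–(A4), has $\varepsilon\ge\varepsilon_0$, and has an invariant probability for $(X^1,X^2,Y)$, almost surely $\tilde f_T\to\bar f$ locally uniformly as $T\to\infty$.*

### 3.3. Two counterexamples

**Theorem 3.3.** *Let $d=1$ and $g=1$.*

*(i) For every $\varepsilon\in(0,1]$ there is a system with $d'=1$, satisfying (A1)–(A4) with constants independent of $\varepsilon$, in which $\bar f\not\equiv0$ and $X^1$ is a standard Wiener process.*

*(ii) For every $N$ there are $x$, $r$ and $c>0$ such that the following holds for all small $\varepsilon$. There are two Markov processes $Y^\pm$ with jumps, each regenerating in every time interval of length $\varepsilon$, for which (1.1) produces the same law of $(X^1,\dots,X^N)$, while*

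$$|\bar f_+(x)-\bar f_-(x)|\ge c\,\varepsilon^r.$$

*The drift and each of its $x$-derivatives are bounded uniformly in $\varepsilon$.*

All these drifts are periodic in $x$. Hence a pair of trajectories satisfies (R), by the argument of Remark 3.1.

## 4. Accuracy of estimation

From now on $N=2$ and $\varepsilon$ is known. Fix $x\in\mathbb R^d$ and write $\mathbf x=(x,x)$. We express $\bar f(x)$ through local correlations of the data, and then estimate these correlations by a kernel method.

### 4.1. An inversion formula

For $z=(z^1,z^2)$ and $|\eta|\le1$, let $S_t$ be the semigroup of the diffusion $Z=(\xi^1,\xi^2,y)$ with generator

$$\mathcal G=L+\sum_{i=1}^2\Big(\tfrac12a(z^i+\eta\xi^i,y):\partial^2_{\xi^i}+\eta f(z^i+\eta\xi^i,y)\cdot\partial_{\xi^i}\Big).$$

For $\eta=\sqrt\varepsilon$ and $z=X_t$, this describes the process $s\mapsto\big((X_{t+\varepsilon s}-X_t)/\sqrt\varepsilon,\ Y_{t+\varepsilon s}\big)$.

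A *visible monomial* is a monomial in the coordinates of $\xi^1,\xi^2$ and the entries of $a^{-1}(z^i+\eta\xi^i,y)$, $i=1,2$. Its values along this process are observed, since $a(X^i_t,Y_t)$ is the derivative of the quadratic variation of $X^i$.

For a list $\psi=(\psi_0,\dots,\psi_j)$ of visible monomials and $s\in[0,\infty)^j$, put

$$m_\psi(s;z,y,\eta)=(\psi_0S_{s_1}\psi_1\cdots S_{s_j}\psi_j)(0,y),\qquad m^\lambda_\psi(s)=\int m_\psi(s;\mathbf x,y,\eta)\,\lambda(dy).$$

Let $\iota(\psi)\in\{0,1\}$ be the parity of the total degree of the list in $\xi$. Derivatives in $s$ are one-sided at the boundary.

**Proposition 4.1.** *For every integer $n\ge2$ and every $\ell\ge1$ there is a finite sum*

$$\mathcal I[m]=\sum\int\prod_k\partial^{\gamma_k}m_{\psi^k}(s^k)\;\nu(ds^1,ds^2,\dots)\tag{4.1}$$

*with the following properties.*

*(a) The number of terms, the lists $\psi^k$ and the multi-indices $\gamma_k$ depend only on $d,n$. Every product contains a list with $\iota=1$.*

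*(b) The $\mathbb R^d$-valued measures $\nu$ depend only on $d,n,\ell$. They are supported in $\{|s|\le C\ell\}$ and have variation at most $C\ell^C$.*

*(c) Under (A1)–(A3), for every probability measure $\lambda$ and $|\eta|\le1$,*

$$\big|\mathcal I[m^\lambda]-\eta\bar f(x)\big|\le C\ell^C\,\big(|\eta|^n+|\eta|e^{-c\ell}\big)\int(1+|y|)^C\lambda(dy).$$

The freedom in $\lambda$ is essential. The law of $Y_t$ at the times when $X_t$ is near $\mathbf x$ is unknown, and in general it differs from $\pi$.

### 4.2. The estimator and its rate

Fix $R\ge1$ and introduce the design event

$$A_T=\big\{\text{at least }T/R\text{ integers }j\in[0,T]\text{ satisfy }|X^1_j-x|\le R,\ |X^2_j-x|\le R\big\}.$$

Let $\Phi_t(\psi,s)$ be the product of $\psi_0,\dots,\psi_j$, evaluated on the rescaled process started at $t$ at the times $0,s_1,\dots,s_1+\dots+s_j$. Let $Q$ be a bounded, compactly supported kernel on $\mathbb R^{2d}$ of high order, and put $Q_h(z)=h^{-2d}Q((z-\mathbf x)/h)$. Define

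$$\hat\mu_\psi(s)=\frac1T\int_1^{\lfloor T\rfloor-1}Q_h(X_t)\,\Phi_t(\psi,s)\,dt,\qquad \hat m_\psi=\frac{\hat\mu_\psi}{\max(\hat\mu_1,c_*)},$$

where $\hat\mu_1$ corresponds to $\Phi_t=1$. The estimator is

$$\hat f_T(x)=\varepsilon^{-1/2}\,\mathcal I[\hat m],\tag{4.2}$$

with the derivatives in (4.1) replaced by forward differences of step $h$. The tuning parameters are chosen in Subsection 5.8. In the two trivial regimes described there, the estimator is set to zero.

**Theorem 4.1.** *Assume (A1)–(A4), and let $\delta\in(0,1/2)$, $R\ge1$ and an integer $K\ge1$ be given. The tuning parameters can be chosen so that, for all $T\ge1$ and $\varepsilon\in(0,1]$,*

$$\Big(\mathbf E\big[\,|\hat f_T(x)-\bar f(x)|^2\,\mathbf 1_{A_T}\big]\Big)^{1/2}\le C\big(T^{-1/2+\delta}+\varepsilon^K\big).$$

*The constant $C$ depends only on $\delta,K,R$, the dimensions and the constants in (A1)–(A4).*

*Remark 4.1.* If $\varepsilon\le T^{-\gamma}$, any $K\ge1/(2\gamma)$ gives the rate $T^{-1/2+\delta}$. The exponent $1/2$ cannot be exceeded even without a fast component, since drifts at uniform distance $T^{-1/2}$ give path laws at bounded Kullback–Leibler divergence.

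*Remark 4.2.* We assume more smoothness and boundedness than Liptser and Spokoiny (2000), and (4.2) does not adapt to $\varepsilon$. At fixed $\varepsilon$ we claim only the consistency in Corollary 3.1, without a rate.

## 5. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

Given the environment, let $p(s,x;t,z)$ be the transition density of a slow trajectory. It is positive and continuous in $(x,z)$. For $1\le t-s\le2$,

$$|\partial_z^\gamma p(s,x;t,z)|\le C_\gamma,\qquad p(s,x;t,z)\ge c(R)\quad\text{if }|z-x|\le R.\tag{5.1}$$

These constants do not depend on the regularity of the coefficients in time. Indeed, the forward equation has divergence form with bounded coefficients, so the two-sided Gaussian bounds of Aronson (1968) apply. The derivative bounds follow by differentiating that equation in $z$ and using energy estimates and Sobolev embedding.

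In Subsections 5.1–5.3 we compare the two models of Theorem 3.2. A quantity is called *determined* if it is the same in both. The horizon $T$ is an integer.

### 5.1. Steering the trajectories

**Lemma 5.1.** *Let $\gamma^1,\dots,\gamma^N$ be continuous piecewise linear curves on $[0,T]$ with $\gamma^i_0=X^i_0$, whose break times and other vertices are nonrandom. Let $\varphi$ be bounded, Borel and compactly supported. Let $\Psi(\gamma)$ be a finite product of entries of $a_t(\gamma^1_t)$ at fixed times. Then*

$$\mathbf E\Big[\varphi(X_0)\,\Psi(\gamma)\exp\sum_iI(\gamma^i)\Big]$$

*is determined.*

*Proof.* Condition on $(\omega,X_0)$. Let $\mathbf P^0$ and $\mathbf P^\kappa$ be the laws on $[0,T]$ obtained by replacing the drift of $X^i$ by zero and by $v^i_t=\dot\gamma^i_t-\kappa(X^i_t-\gamma^i_t)$, respectively. By Girsanov's theorem, the true law and $\mathbf P^\kappa$ have the following densities with respect to $\mathbf P^0$:

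$$\mathcal E=\exp\sum_i\int_0^T\Big(u\cdot dX^i-\tfrac12u\cdot au\,dt\Big),\qquad \mathcal D=\exp\sum_i\int_0^T\Big(v^i\cdot a^{-1}dX^i-\tfrac12v^i\cdot a^{-1}v^i\,dt\Big).$$

Here the coefficients are evaluated at $X^i_t$. Since $a_t(X^i_t)$ is observed, $\mathcal D$ and $\Psi(X)$ are functionals of $X$ alone. Hence

$$\mathbf E[\varphi(X_0)\Psi(X)\,\mathcal D]=\mathbf E^\kappa[\varphi(X_0)\Psi(X)\,\mathcal E]\tag{5.2}$$

is determined. On the right, $(\omega,X_0)$ keeps its original law.

We let $\kappa\to\infty$, working conditionally on $(\omega,X_0)$ and dropping the index $i$. Under $\mathbf P^\kappa$,

$$\zeta_t:=X_t-\gamma_t=\int_0^te^{-\kappa(t-s)}g\,dw_s,\qquad \mathbf E^\kappa|\zeta_t|^r\le C_r\kappa^{-r/2}.$$

With $b_t=u_t(\gamma_t)$, the stochastic Fubini theorem gives

$$\begin{aligned}\int_0^Tu\cdot dX={}&\int_0^Tu\cdot\dot\gamma\,dt+\int_0^T\Big(b_s-\kappa\int_s^Te^{-\kappa(t-s)}b_t\,dt\Big)\cdot g\,dw_s\\&+\int_0^T(u-b)\cdot g\,dw-\kappa\int_0^T(u-b)\cdot\zeta\,dt.\end{aligned}$$

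The first term is bounded and tends to $\int b\cdot d\gamma$. The next two have uniformly bounded integrands and tend to zero in $L^2$.

The last term equals $-\kappa\int\zeta\cdot\partial u_t(\gamma_t)\zeta\,dt+O(\kappa\int|\zeta|^3dt)$. Itô's formula for $\zeta\zeta^\top$ shows that

$$2\kappa\int_0^t\zeta\zeta^\top ds\to\int_0^ta_s(\gamma_s)\,ds\quad\text{in }L^1$$

for each $t$. Approximating the continuous function $t\mapsto\partial u_t(\gamma_t)$ by step functions, we find that the last term tends to $-\frac12\int\sum a^{kl}\partial_ku_l(\gamma_t)\,dt$. Thus $\mathcal E\to\exp\sum_iI(\gamma^i)$ and $\Psi(X)\to\Psi(\gamma)$ in probability.

It remains to check uniform integrability. The last term is at most $CJ$ in absolute value, where $J=\kappa\int_0^T|\zeta|^2dt$. By Itô's formula, $J\le C+\int_0^T\zeta\cdot g\,dw$, and this martingale has bracket at most $CJ/\kappa$. The exponential supermartingale gives

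$$\mathbf E^\kappa\exp(\lambda J-C\lambda^2J/\kappa)\le e^{C\lambda},\qquad\lambda>0.$$

So every exponential moment of $J$ is bounded for large $\kappa$. By Hölder's inequality, $\mathbf E^\kappa\mathcal E^2\le C$ for large $\kappa$, uniformly in $\omega$ and in $X_0\in\operatorname{supp}\varphi$. We may therefore pass to the limit in (5.2). □

### 5.2. The law of the acceleration field

For $z=(z^1,\dots,z^N)$ put

$$\varrho(z)=\exp\sum_i\Big(U_T(z^i)-U_0(X^i_0)-\int_0^Tq_t(0)\,dt\Big).$$

**Lemma 5.2.** *For every $z$ and every Borel $\Phi\ge0$, the quantity $\mathbf E[\varrho(z)\Phi(X_0,\mathcal V_T)]$ is determined.*

*Proof.* Pieces of the curves in Lemma 5.1 may be traversed in time intervals that shrink to points. By bounded convergence, the lemma extends to curves with finitely many instantaneous polygonal moves. A move at time $t$ adds the line integral of $u_t$ to $I$. The factor $\Psi$ may contain $a_t$ at any vertex of a move of the first curve.

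Let $t_j=j2^{-n}$, and use the following curves. At time $0$, each goes straight to the origin. At time $t_{j-1}$, curve $i$ goes straight to a point $x^i_j$, waits there, and returns at time $t_j$. At time $T$ it finally goes to $z^i$. For these curves

$$\exp\sum_iI(\gamma^i)=\varrho(z)\prod_j\prod_{i=1}^Nr_j(x^i_j),\qquad r_j(x)=\exp\big(\Xi_{t_{j-1}}(x)-\Xi_{t_j}(x)\big).$$

At any grid time, the first curve may also go round finitely many triangles with a vertex at the origin. Since $r_j(0)=1$, linearity shows that

$$\mathbf E\Big[\varphi(X_0)\,\varrho(z)\,\Psi\prod_jP_j\Big]\tag{5.3}$$

is determined whenever $\Psi$ is a monomial in values of $a$ and $e^\Omega$ at grid times, and each $P_j$ is a polynomial of degree at most $N$ in finitely many values of $r_j$.

Now fix points $x_l$ in a ball $B$ centred at the origin, and dyadic times $s_l\le T$, for $l=1,\dots,k$. For large $n$,

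$$\prod_le^{-\Xi_{s_l}(x_l)}=\prod_jR_j,\qquad R_j=\prod_{l:\,s_l\ge t_j}r_j(x_l).$$

Expand $R_j$ in the variables $r_j(x_l)-1$, and let $P_j$ be the part of degree at most $N$. The $r_j(x_l)$ are bounded above and away from zero, and

$$|r_j(x_l)-1|\le C\sigma_j,\qquad \sigma_j=2^{-n}+\sup_B|u_{t_j}-u_{t_{j-1}}|.$$

Hence $|P_j/R_j-1|\le C\sigma_j^{N+1}$. The product $\prod_jR_j$ is bounded independently of $n$, so

$$\Big|\prod_jP_j-\prod_jR_j\Big|\le C\Big(\exp\Big(C\sum_j\sigma_j^{N+1}\Big)-1\Big).$$

By (V), the right side tends to zero in $L^1$.

Letting $n\to\infty$ in (5.3), we conclude that all mixed moments of the values of $a$, $e^\Omega$ and $e^{-\Xi}$ under the finite measure $\varphi(X_0)\varrho(z)\,d\mathbf P$ are determined. Each of these variables is bounded, so the moments determine their joint distribution. Since $\varphi$ is arbitrary, the lemma follows. □

### 5.3. Proof of Theorem 3.2

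*Step 1: the bridges.* For $s<t\le T$ put

$$\tilde p(s,x;t,z)=p(s,x;t,z)\exp\Big(U_s(x)-U_t(z)+\int_s^tq_r(0)\,dr\Big).$$

We claim that $\tilde p$ depends on $\omega$ only through $\mathcal V_T$. Let two realizations $\omega,\omega'$ have the same $\mathcal V_T$, so that $a=a'$ on $[0,T]$. Put

$$\chi_t=U'_t-U_t-\int_0^t\big(q'_r(0)-q_r(0)\big)dr.$$

The equality $\Omega=\Omega'$ gives $u'=u+\partial\chi$. The equality $\Xi=\Xi'$ gives $\chi_t-\chi_0=\int_0^t(q_r-q'_r)\,dr$. Therefore $\chi$ is continuously differentiable in time, and

$$\partial_t\chi+\tfrac12a:\partial^2\chi+f\cdot\partial\chi+\tfrac12\partial\chi\cdot a\,\partial\chi=0.$$

By Itô's formula, $\exp(\chi_t(X^1_t)-\chi_s(X^1_s))$ is the Girsanov density that changes the drift from $f$ to $f+a\,\partial\chi=f'$. Hence $p'(s,x;t,z)=p(s,x;t,z)e^{\chi_t(z)-\chi_s(x)}$, which is the equality $\tilde p'=\tilde p$.

A Borel function on a standard Borel space that is constant on the fibres of a Borel map is a Borel function of that map, by Lusin's separation theorem. So $\tilde p(s,x;t,z)$ is one fixed Borel function of $(\mathcal V_T,x,z)$ in both models. Moreover,

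$$\varrho(z)\prod_i\tilde p(0,X^i_0;T,z^i)=\prod_ip(0,X^i_0;T,z^i)$$

is the conditional density of $X_T$ given $(\omega,X_0)$. Lemma 5.2 now shows that the joint law of $(\mathcal V_T,X_T)$ is determined.

*Step 2: loss of memory.* Fix $(\omega,X_0)$ such that (R) holds conditionally. Let $A$ be a tail event of one trajectory sampled at integer times, and let $H_n(z)$ be its probability for the process started from $z$ at time $n$. By martingale convergence, $H_n(X^i_n)\to\mathbf 1_A(X^i)$.

The lower bound in (5.1) gives $|H_n(z)-H_n(z')|\le1-c(R)$ whenever $|z-z'|\le R$. By (R), $\mathbf 1_A(X^1)=\mathbf 1_A(X^2)$ almost surely. The two trajectories are conditionally independent, so $A$ has probability $0$ or $1$. Since $p>0$, this value is the same for every starting point and time.

Thus all these laws agree on the tail $\sigma$-field. Reverse martingale convergence yields

$$\int\big|p(s,x;T,z)-p(0,X^1_0;T,z)\big|\,dz\to0\qquad(T\to\infty).$$

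In particular, $p(s,x;T,X^1_T)/p(0,X^1_0;T,X^1_T)\to1$ in probability for every $(s,x)$.

*Step 3.* Consequently, for $s<t$,

$$\frac{\tilde p(s,x;t,z)\,\tilde p(t,z;T,X^1_T)}{\tilde p(s,x;T,X^1_T)}=p(s,x;t,z)\,\frac{p(t,z;T,X^1_T)}{p(s,x;T,X^1_T)}\longrightarrow p(s,x;t,z)$$

in probability. The left side is a fixed function of $(\mathcal V_T,X_T)$. By Step 1, the finite-dimensional distributions of the random kernel $p$ are determined. Finally, $f_s(x)$ and $a_s(x)$ are the right derivatives at $t=s$ of the mean and covariance of $p(s,x;t,\cdot)$. So the law of the environment is determined. □

### 5.4. Proofs of Theorem 3.1 and Corollary 3.1

For Theorem 3.1 we verify (V) with $N=2$. The function $u(x,y)$ is bounded and Lipschitz in $y$. By the Cauchy–Schwarz inequality, the sum in (V) is at most

$$C2^{-n}\int_0^T|F(Y_t)|^2dt+C\sum_j\big(|\Delta_j|\wedge1\big)^3,\qquad \Delta_j=\int_{t_{j-1}}^{t_j}G(Y_t)\,dW_t,$$

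where $C$ depends on $\varepsilon$. Every exponential moment of the first term tends to $1$, by (3.1) and Jensen's inequality. The same holds for the second term, because

$$\mathbf E\big[e^{\lambda(|\Delta_j|\wedge1)^3}\mid\mathcal F_{t_{j-1}}\big]\le1+C_\lambda2^{-3n/2}$$

and there are $T2^n$ summands. Here and below $(\mathcal F_t)$ is the filtration of $(X,Y)$. Another use of Cauchy–Schwarz gives (V), so Theorem 3.2 applies. By (3.1), $\bar f(x)=\lim_t\mathbf Ef(x,Y_t)$, and likewise for $\bar a$. □

For the corollary, let $\Theta$ be the set of admissible $\theta=(f,a,F,G,\varepsilon)$, with no ergodicity requirement on $X$. It is compact for locally uniform convergence. The map $\theta\mapsto\bar f_\theta$ is continuous, by (3.1) and the uniqueness of $\pi$.

Let $B$ be the closed unit ball of $\mathbb R^{2d}$. Let $\mathcal M$ be the weakly compact set of finite measures $\lambda(dz,dy)$ carried by $\{z\in B\}$ that satisfy $\lambda(e^{c|y|^2})\le C$, where $c,C$ are constants for which the bound on $\pi$ in (3.1) holds throughout $\Theta$. Let $P_{\theta,\lambda}$ be the distribution of $X$ under the initial measure $\lambda$. It is weakly continuous in $(\theta,\lambda)$. Put

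$$\hat P_T=\frac1T\int_0^T\mathbf 1_B(X_t)\,\delta_{X_{(t+\cdot)\wedge T}}\,dt.$$

From a countable dense subset of $\Theta\times\mathcal M$, choose the first point $(\hat\theta_T,\hat\lambda_T)$ that minimizes the bounded Lipschitz distance between $P_{\theta,\lambda}$ and $\hat P_T$ to within $1/T$. Set $\tilde f_T=\bar f_{\hat\theta_T}$.

Suppose that the true system $\theta$ has an invariant probability $\mu$. By ellipticity it is positive Harris recurrent, and $\lambda=\mathbf 1_B\,\mu$ is a nonzero element of $\mathcal M$. The ergodic theorem gives $\hat P_T\to P_{\theta,\lambda}$ almost surely. So every limit point $(\theta',\lambda')$ of the estimates satisfies $P_{\theta',\lambda'}=P_{\theta,\lambda}$.

After normalization, both initial laws satisfy (A4) for some $c_0$, and the common path law satisfies (R). Theorem 3.1 gives $\bar f_{\theta'}=\bar f_\theta$. Compactness completes the proof. □

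### 5.5. Proof of Theorem 3.3

(i) Take $F=0$, $G=1$, $X_0=0$, and $Y_0$ uniform on the circle. With $k=\varepsilon^{-1/2}$, put

$$\Lambda(x,y)=1+e^{-k}\sin kx\,\cos y,\qquad f=\partial_x\log\Lambda.$$

The factor $e^{-k}$ makes every derivative of $f$ bounded uniformly in $\varepsilon$.

Let $(\mathcal K\phi)(x)=\frac1{2\pi}\int_0^{2\pi}\Lambda\phi\,dy$. Since $\Lambda_{xx}=k^2\Lambda_{yy}$, integration by parts gives

$$\mathcal K\big(\tfrac12\phi_{xx}+f\phi_x+\tfrac12k^2\phi_{yy}\big)=\tfrac12(\mathcal K\phi)''.$$

So $\mathcal K$ intertwines the semigroup of $(X^1,Y)$ with the heat semigroup. It also commutes with multiplication by functions of $x$, and $\mathcal K1=1$. The initial law is $\phi\mapsto\mathcal K\phi(0)$. It follows that $X^1$ has the finite-dimensional distributions of a Wiener process. On the other hand,

$$\bar f(x)=\frac d{dx}\log\Big(1+\sqrt{1-e^{-2k}\sin^2kx}\Big)\not\equiv0.$$

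(ii) Let $\phi(x,s)=(e^{k^2s/2}\cos kx)_{k=0}^{2N}$ and $h_\theta=\theta\cdot\phi$. We restrict $\theta$ to a neighbourhood of $e_0=(1,0,\dots,0)$ on which $h_\theta\ge1/2$ for $0\le s\le1$.

Divide time into independent intervals with lengths uniform on $[0,\varepsilon]$. Draw an independent $\theta$ for each interval, and use the drift $\partial_x\log h_\theta(x,s)$, where $s$ is the time since the interval began. Thus $Y=(\theta,s)$. Start at a renewal, with $X_0=0$.

Since $\partial_sh_\theta+\frac12\partial_x^2h_\theta=0$, a complete or incomplete interval contributes to the density of the $N$ paths the factor

$$J(\theta)=\prod_{i=1}^N\frac{h_\theta(z_i,s)}{h_\theta(x_i,0)}=\prod_{i=1}^Nh_\theta(z_i,s)\int_{\mathbb R_+^N}\exp\Big(-\theta\cdot\sum_it_i\phi(x_i,0)\Big)dt.$$

Here $x_i$ and $z_i$ are the initial and final positions.

Let $\Pi(v)=\det(v_{|j-k|})_{j,k=0}^{2N}$ and $P=\Pi^{N+1}$. For $v=\sum_it_i\phi(x_i,0)$ the matrix has rank at most $2N$. So $P$ and its derivatives up to order $N$ vanish at $\pm v$. The factor in front of the integral is a polynomial of degree $N$ in $\theta$. Leibniz' rule therefore gives $P(\partial_\theta)J=0$.

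Let $\beta$ be a smooth probability density supported near $e_0$, and put $\nu=P(-\partial_\theta)\beta$. Then $\int\nu=0$ and $\int J\nu=0$. Draw $\theta$ from the normalized positive part of $\nu$ in one model, and from the normalized negative part in the other. Conditionally on the renewal times, the two path densities coincide.

By the renewal theorem, $\bar f_+(x)-\bar f_-(x)$ is a fixed positive multiple of

$$\varepsilon^{-2}\int_0^\varepsilon(\varepsilon-s)B(x,s)\,ds,\qquad B(x,s)=\int\nu(\theta)\,\partial_x\log h_\theta(x,s)\,d\theta.$$

The function $B$ is analytic in $s\in[0,1]$. It suffices to show that $B\not\equiv0$, which also gives $\nu\ne0$. We then take for $r$ the order of vanishing at $s=0$ of a nonzero function $B(x,\cdot)$.

Since $P$ is homogeneous, $P(\partial_\theta)\log h_\theta$ at $\theta=e_0$ is a nonzero multiple of $P(\phi(x,s))$. As $s\to\infty$, the determinant $\Pi(\phi(x,s))$ is dominated by its antidiagonal term. This term is proportional to $\prod_j\cos((2j-2N)x)$, which is not constant in $x$. By analyticity, $P(\phi(\cdot,s))$ is nonconstant for some $s\in(0,1)$ as well. Hence $B\not\equiv0$ when $\beta$ is concentrated close enough to $e_0$. □

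### 5.6. Regularity of the local correlations

Consider smooth functions of $(\xi,y)$ that may also depend on the system, on $(z,\eta)$ and on a vector of times $s$. Such a function belongs to $\mathcal P$ if each of its derivatives in $(\xi,y)$ has a uniform bound $C(1+|s|+|\xi|+|y|)^C$.

**Lemma 5.3.** *The semigroup $S_t$ preserves $\mathcal P$, with $t$ appended to $s$. Moreover, with $\iota=\iota(\psi)$ and for every $\gamma$,*

$$m_\psi(s;z,y,-\eta)=(-1)^\iota m_\psi(s;z,y,\eta),\qquad |\partial^\gamma_{s,z}m_\psi|\le C|\eta|^\iota(1+|s|+|y|)^C.\tag{5.4}$$

*Proof.* By (A1) and (A3), the moments of $Z_t$ grow at most polynomially in $t$ and in the starting point.

For $t\le1$, derivatives of $S_t\phi$ are bounded by differentiating the stochastic flow, whose derivatives have bounded moments. For $t>1$, write $S_t=S_1S_{t-1}$ and use

$$|\partial^\gamma S_1\phi|\le C(S_1\phi^2)^{1/2}.$$

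This standard bound for uniformly elliptic diffusions whose coefficients have bounded derivatives follows by iterating the formula of Elworthy and Li (1994). The first assertion is proved.

Derivatives in time and in the parameters are given by

$$\partial_tS_t=\mathcal GS_t,\qquad \partial_{z,\eta}S_t=\int_0^tS_{t-r}(\partial_{z,\eta}\mathcal G)S_r\,dr.$$

Hence all derivatives of $m_\psi$ in $(s,z,\eta)$ are polynomially bounded. The substitution $(\xi,\eta)\mapsto(-\xi,-\eta)$ preserves $\mathcal G$ and $a^{-1}(z^i+\eta\xi^i,y)$, which gives the parity relation. If $\iota=1$, then $m_\psi$ vanishes at $\eta=0$, and the factor $|\eta|$ follows from the mean value theorem. □

### 5.7. Proof of Proposition 4.1

Take $z=\mathbf x$, and start $Z$ with $\xi_0=0$ and $y_0\sim\lambda$. In this subsection $O(\cdot)$ hides a factor $C\ell^C\int(1+|y|)^Cd\lambda$. The symbol $\equiv$ means equality up to $O(|\eta|^n+|\eta|e^{-c\ell})$.

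A quantity is *accessible* if it is $\equiv$ a finite sum of terms $\int\partial^\gamma m^\lambda_\psi\,d\nu$, where $\psi,\gamma$ depend only on $d,n$ and the signed measures $\nu$ are as in (b). In particular, take any word in $\mathcal G$, visible monomials and operators $S_t$ with $t\le C\ell$. Its value on the function $1$, averaged over the initial law, is accessible, because inserting $\mathcal G$ amounts to differentiating in a time variable.

We now write

$$a(\xi,y)\ \text{ for }\ a(x+\eta\xi,y),\qquad u(\xi,y)\ \text{ for }\ \eta\,(a^{-1}f)(x+\eta\xi,y).$$

Form $q$ from these by (2.1), with derivatives in $\xi$, and let $b=\partial_\xi q$. A superscript $i$ means evaluation at $\xi^i$. Let $a_\alpha,u_\alpha,b_\alpha$ be the $\xi$-derivatives of order $\alpha$ at $\xi=0$. They are functions of $y$ alone. We suppress component indices when possible.

Give $a_\alpha$ the *degree* $|\alpha|$ and $u_\alpha$ the degree $|\alpha|+1$. Each is bounded by a constant times $|\eta|$ raised to its degree. The function $b_\alpha$ is a universal polynomial in the $a_\beta,u_\beta$, homogeneous of degree $|\alpha|+3$.

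*Step 1: operators generated by the observations.* Let $\mathfrak A$ consist of the universal noncommutative polynomials in $\mathcal G$ and the visible monomials. We work modulo differential operators with coefficients in $\eta^n\mathcal P$. By Lemma 5.3, such an error changes the value of a word by $O(|\eta|^n)$.

The algebra $\mathfrak A$ contains

$$\nabla^i=(a^i)^{-1}[\mathcal G,\xi^i]=\partial_{\xi^i}+u^i,\qquad a^i=[[\mathcal G,\xi^i],\xi^i],$$

and therefore also

$$H=\mathcal G-\tfrac12\sum_{i,k,l}(a^i)^{kl}\nabla^i_k\nabla^i_l=L-q^1-q^2.$$

Put $\Gamma(\phi,\phi')=\partial_y\phi\cdot GG^\top\partial_y\phi'$ and

$$D_\alpha(\xi)=[L,\partial^\alpha u(\xi,\cdot)]+\partial^\alpha b(\xi,\cdot).$$

Direct calculation gives

$$[H,\nabla^1]=D_0(\xi^1),\qquad [D_0(\xi^1),\nabla^2]=\Gamma(u^1,u^2).\tag{5.5}$$

The second identity uses both the second trajectory and the fact that $Y$ is a diffusion: its right side is a multiplication operator.

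Commuting a multiplication operator with $\nabla^i$ differentiates it in $\xi^i$. So $\mathfrak A$ contains all $\partial^\alpha a^1$ and all $\Gamma(\partial^\alpha u^1,\partial^\beta u^2)$.

Every $\xi$-derivative brings a factor $\eta$, and $\mathfrak A$ contains the polynomials in $\xi$. Taylor's formula therefore allows us to move the arguments $(\xi^1,\xi^2)$ to $(\xi^1,\xi^1)$ or to $(0,0)$, with remainder in $\eta^n\mathcal P$. Next,

$$D_{\alpha+e_l}(\xi^1)=[\nabla^1_l,D_\alpha(\xi^1)]+\Gamma(\partial^\alpha u^1,u^1_l).$$

By induction, all $D_\alpha(\xi^1)$ lie in $\mathfrak A$. A final use of Taylor's formula shows that $\mathfrak A$ contains

$$a_\alpha,\qquad \Gamma(u_\alpha,u_\beta),\qquad D_\alpha(0).\tag{5.6}$$

*Step 2: moments of the integrated acceleration.* For $|\alpha|<n$ let

$$V_\alpha(t)=u_\alpha(y_t)-u_\alpha(y_0)+\int_0^tb_\alpha(y_r)\,dr.$$

By Itô's formula, $(Z,V)$ has generator $\mathcal G+\mathcal B$, where

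$$\mathcal B=\sum_\alpha D_\alpha(0)\,\partial_{v_\alpha}+\tfrac12\sum_{\alpha,\beta}\Gamma(u_\alpha,u_\beta)\,\partial_{v_\alpha}\partial_{v_\beta}.$$

The operator $\mathcal B$ lowers the degree in $v$. On polynomials in $v$ with coefficients in $\mathcal P$, the semigroup of $(Z,V)$ is therefore the finite Duhamel series

$$\sum_j\int_{t_0+\dots+t_j=t}S_{t_0}\mathcal BS_{t_1}\cdots\mathcal BS_{t_j}.$$

By (5.6) and the Markov property, the expectation of any fixed product of components of $\xi^1_t$, $a_\alpha(y_t)$ and $V_\alpha(t)$, at times in $[0,C\ell]$, is accessible.

*Step 3: elimination of hidden factors.* Now also allow factors $u_\alpha(y_t)$, which we call *hidden*. A *moment* is the expectation of such a product, possibly integrated over its times against a measure as in (b). Give $\xi^1$ degree zero, and give $V_\alpha$ and the constant $c_\alpha=\pi(u_\alpha)$ the degree $|\alpha|+1$. A moment of degree $j$ is $O(|\eta|^j)$. Moments without hidden factors are accessible by Step 2.

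Suppose that a moment contains $u_\alpha(y_s)$. Choose $t$ exceeding all its times by at least $\ell$, with $t\le C\ell$, and substitute

$$u_\alpha(y_s)=u_\alpha(y_t)+V_\alpha(s)-V_\alpha(t)+\int_s^tb_\alpha(y_r)\,dr.$$

In the first resulting term, the Markov property and (3.1) allow us to replace $u_\alpha(y_t)$ by $c_\alpha$, with error $O(|\eta|e^{-c\ell})$. Thus the first three terms keep the total degree and have one hidden factor fewer. The last term has degree larger by two.

Terms of degree at least $n$ are $\equiv0$, so repeated substitution terminates. We have proved the following.

$(*)$ A moment of degree $j$ is $\equiv$ a finite sum of terms of total degree at least $j$. Each term is a monomial in the $c_\beta$ times a moment without hidden factors. A term of degree exactly $j$ contains $c_\beta$ only if $u_\beta$ occurred in the original moment.

*Step 4: elimination of the constants.* Fix an order of the factors in $(\nabla^1)^\alpha$, and put

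$$o_\alpha=\mathbf E\big[\big((\nabla^1)^\alpha\nabla^11\big)(Z_\ell)\big].$$

This quantity is accessible. The function inside equals $\partial^\alpha u^1$ plus products of derivatives $\partial^\beta u^1$ with $|\beta|<|\alpha|$, each product having degree $|\alpha|+1$. So $o_\alpha=O(|\eta|^{|\alpha|+1})$, and we give it degree $|\alpha|+1$.

Expand this function about $\xi^1=0$, use $\mathbf Eu_\alpha(y_\ell)\equiv c_\alpha$, and apply $(*)$ to the other terms. The result is

$$c_\alpha\equiv o_\alpha+R_\alpha+R'_\alpha,\tag{5.7}$$

where $R_\alpha$ and $R'_\alpha$ are polynomials in the $c_\beta$ and in accessible moments. The terms of $R_\alpha$ have degree $|\alpha|+1$ and contain only $c_\beta$ with $|\beta|<|\alpha|$. The terms of $R'_\alpha$ have larger degree.

By induction on $|\alpha|$, we may rewrite (5.7) so that the constants $c_\beta$ occur on the right only in terms of degree larger than $|\alpha|+1$. Substituting these relations into any polynomial raises the lowest degree at which the constants occur. After at most $n$ rounds they disappear.

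Finally, $\eta\bar f(x)=\pi(a_0u_0)\equiv\mathbf E(a_0u_0)(y_\ell)$, and the right side is a moment. By $(*)$ and the preceding substitution, it is $\equiv$ a universal polynomial in accessible quantities. This gives an expression (4.1) satisfying (b), (c) and the first sentence of (a).

The same expression is valid for $\eta$ and for $-\eta$. Take half the difference of the two relations. By (5.4), only products of odd total parity survive, and each of them contains a list with $\iota=1$. □

### 5.8. Proof of Theorem 4.1

Take

$$\eta=\sqrt\varepsilon,\qquad n=2K+2,\qquad \ell=1+\log^2\min(T,1/\varepsilon).$$

Let $D$ be $2d$ plus the largest order of differentiation in (4.1). It depends only on $d$ and $K$. Put $h=T^{-\delta/(2D)}$, and fix an integer $k\ge2D/\delta$, so that $h^k\le T^{-1}$.

Let $Q$ have integral one and vanishing moments of orders $1,\dots,k-1$. Replace $\partial^\gamma$ by a forward difference formula $\Delta_h^\gamma$ that is exact on polynomials of degree less than $k+|\gamma|$. Its weights are $O(h^{-|\gamma|})$.

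All statistics $\Phi_t$ that occur depend only on the path over $[t,t+\tau]$, where $\tau=C\varepsilon\ell$. If $\tau>1$, then $\varepsilon$ is bounded below. In that case, and also when $T<8R$, the zero estimator satisfies the theorem. Assume from now on that neither case occurs.

For $t\in[j,j+1)$ put

$$p_t(z)=\prod_{i=1}^2p(j-1,X^i_{j-1};t,z^i).$$

This is the density of $X_t$ given $\mathcal F_{j-1}$ and the whole path of $Y$. Define the random measure

$$\lambda_0(dy)=\frac1T\sum_{j=1}^{\lfloor T\rfloor-2}\int_j^{j+1}\mathbf E\big[p_t(\mathbf x);\,Y_t\in dy\mid\mathcal F_{j-1}\big]\,dt,$$

and let $\lambda=\lambda_0/\lambda_0(1)$. By (5.1), on $A_T$ the mass $\lambda_0(1)$ is at least a positive constant. We take this constant as $c_*$. By (3.1) and (5.1), every polynomial moment of $\lambda_0$ is bounded in every $L^r$.

We claim that, for $r\ge2$ and all the relevant $\psi$ and $s$,

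$$\Big\|\hat\mu_\psi(s)-\int m_\psi(s;\mathbf x,y,\eta)\,\lambda_0(dy)\Big\|_r\le C\ell^C\eta^{\iota(\psi)}h^{-2d}T^{-1/2}.\tag{5.8}$$

Write $m_t=m_\psi(s;X_t,Y_t,\eta)=\mathbf E[\Phi_t\mid\mathcal F_t]$. There are three errors to bound.

First, replace $\Phi_t$ by $m_t$. Split the time integral into blocks of length $\tau$. The errors in the even blocks form a martingale difference sequence, and so do those in the odd blocks. Since $\|\Phi_t\|_r\le C\ell^C$, Burkholder's inequality bounds the total error by

$$C\ell^Ch^{-2d}\sqrt{\tau/T}\le C\ell^C\eta\,h^{-2d}T^{-1/2}.$$

Second, replace $\int_j^{j+1}Q_h(X_t)m_t\,dt$ by its conditional expectation given $\mathcal F_{j-1}$. By (5.4), $\|m_t\|_r\le C\ell^C\eta^\iota$. The same argument with unit blocks bounds this error by the right side of (5.8).

Third, for $t\in[j,j+1)$,

$$\mathbf E[Q_h(X_t)m_t\mid\mathcal F_{j-1}]=\mathbf E\Big[\int Q_h(z)\,p_t(z)\,m_\psi(s;z,Y_t,\eta)\,dz\ \Big|\ \mathcal F_{j-1}\Big].$$

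By (5.1), (5.4) and Taylor's formula, replacing the inner integral by $p_t(\mathbf x)m_\psi(s;\mathbf x,Y_t,\eta)$ costs at most $C\ell^C\eta^\iota h^k$ in $L^r$. This proves (5.8).

On $A_T$ we have $|\max(\hat\mu_1,c_*)-\lambda_0(1)|\le|\hat\mu_1-\lambda_0(1)|$. Together with (5.4), this shows that $(\hat m_\psi-m^\lambda_\psi)\mathbf 1_{A_T}$ obeys the bound in (5.8). Taking differences in $s$, and using (5.4) for the discretization error, we obtain

$$\big\|(\Delta_h^\gamma\hat m_\psi-\partial^\gamma m^\lambda_\psi)\mathbf 1_{A_T}\big\|_r\le C\ell^C\eta^{\iota}T^{-1/2+\delta/2},\qquad \big\|\partial^\gamma m^\lambda_\psi\,\mathbf 1_{A_T}\big\|_r\le C\ell^C\eta^\iota.$$

Every product in (4.1) has a factor with $\iota=1$. Replacing the factors one at a time, and applying the inequalities of Hölder and Minkowski, gives

$$\big\|(\mathcal I[\hat m]-\mathcal I[m^\lambda])\mathbf 1_{A_T}\big\|_2\le C\ell^C\eta\,T^{-1/2+\delta/2}.$$

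Proposition 4.1 holds for every probability measure, hence also for the random measure $\lambda$. Dividing by $\eta$, we conclude that

$$\big\|(\hat f_T(x)-\bar f(x))\mathbf 1_{A_T}\big\|_2\le C\ell^C\big(T^{-1/2+\delta/2}+\varepsilon^{K+1/2}+e^{-c\ell}\big).$$

By the choice of $\ell$, the right side is at most $C(T^{-1/2+\delta}+\varepsilon^K)$. □
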